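# Nonlinear equations with a fixed condition number can require exp(c√n) evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global convergence theory for smooth and semismooth Newton methods commonly assumes that the Jacobians have bounded condition numbers. We prove that this assumption gives no polynomial bound on the work of any method based on local evaluations. There are absolute constants $\kappa$ and $c>0$ with the following property for all large $n$. Every randomized algorithm that evaluates a map and its derivatives at no more than $2^{c\sqrt n}$ points fails, with high probability, to halve the initial residual of some smooth diffeomorphism $H$ of $\mathbb R^n$ satisfying $\|\nabla H\|\le\kappa$ and $\|(\nabla H)^{-1}\|\le\kappa$ everywhere. Second derivatives may grow with $n$. The bound also holds on any box with an interior starting point, and for piecewise affine systems accessed through values and generalized Jacobians.

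*MSC:* 65H10; 65Y20; 90C30; 68Q17

*Keywords:* Semismooth equation; Newton method; Global convergence; Condition number; Oracle complexity

## 1. Introduction

We study the cost of solving the square system

$$H(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where infinite bounds are allowed. For semismooth $H$, the generalized Newton method converges superlinearly near a regular solution [9]. It has been globalized by line searches [2], path searches [10] and trust regions [14].

Zhu [17] combined inexact Newton steps with nonmonotone interior backtracking. His global theory assumes a continuously differentiable merit function $\frac12\|H\|^2$, bounded condition numbers for the generalized Jacobians and scaling matrices, and steps to the boundary that do not degenerate. It does not estimate the work done before fast convergence begins. We ask whether any method admits an efficient estimate under such assumptions.

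Consider the very favourable case

$$\|V\|\le\kappa,\qquad \|V^{-1}\|\le\kappa\qquad\text{for all }V\in\partial H(x),\ x\in\mathbb R^n.\tag{1.2}$$

A smooth map satisfying (1.2) is a diffeomorphism by Hadamard's theorem. Its zero is the only stationary point of the merit function. The Newton path from $x_0$ reaches this zero and has length at most $\kappa\|H(x_0)\|$.

Dimension-free evaluation bounds are known when one also has a Lipschitz constant for the Jacobian, as in Nesterov [8], or quantitative smoothness of the merit function, as in Ueda and Yamashita [13]. Under (1.2) alone, searching a net halves the residual in $(1+4\kappa^2)^n$ evaluations.

The exponential lower bounds of Hirsch, Papadimitriou and Vavasis [3] and Rubinstein [11] concern general fixed point problems, without (1.2). Yudin and Gasnikov [16] use zero-chain constructions to bound the efficiency of Gauss–Newton-type methods. Closest to our question, Su, Zhang and Zhao [12] prove an exponential lower bound for finding stationary points of functions with uniformly nondegenerate Hessians on a ball. There the problem is confined to the ball, whereas (1.2) holds on the whole space and evaluations are unrestricted.

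In this paper we prove that **for one absolute constant $\kappa$, halving the residual under (1.2) requires $2^{c\sqrt n}$ evaluations in the worst case**. This holds for $C^\infty$ maps and for randomized algorithms that receive derivatives of all orders (Theorem 4.2). Thus no bound of the form $F(\kappa)2^{o(\sqrt n)}$ is possible, whatever the function $F$.

The hard map has $N\asymp\sqrt n$ levels, acting at geometrically decreasing scales. Each level keeps its output away from a target set by two locks. Opening either lock requires solving a separate problem at the next level, which forces $2^{N-1}$ evaluations. A direct composition of such levels would multiply their condition numbers. We instead couple them so that their derivatives satisfy inequalities that telescope.

Several ingredients are borrowed. The hidden path in Lemma 2.2 follows the ideas of [3,7,11]. We make noninvertible operations reversible by shears with auxiliary variables, as in Klee's extension trick [5] and in Feistel networks. We use Lasry–Lions smoothing [6], and the telescoping estimates are storage inequalities in the sense of Willems [15].

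Section 2 constructs the maps. Section 3 bounds their condition numbers, and Section 4 proves the lower bound. Bound-constrained and semismooth systems are treated in Section 5.

**Notations.** On the block space $\mathbb R^M$ we use the normalized inner product $\langle x,y\rangle=M^{-1}\sum x_iy_i$, so that $\mathbf 1=(1,\dots,1)$ has norm one. The vector $x_I$ agrees with $x$ on $I$ and is zero elsewhere. We write $Z_\theta$ for the set of points with at least $\theta M$ integer coordinates. Smooth means $C^\infty$. A dot denotes the derivative along a tangent vector. Unless stated otherwise, constants are independent of all dimensions and random choices.

## 2. Construction

### 2.1. Registers

A vector with almost all coordinates near integers has room to store a short vector.

**Lemma 2.1.** *There are constants $\varrho\in(0,1/100)$, $c_0>0$, positive integers $J,C_0$, and $\theta=0.6^J$ with the following property. For $M=C_0k$ there are a linear isometry $W:\mathbb R^k\to\mathbb R^M$ with $We_1=\mathbf 1$ and a smooth, $O(1)$-Lipschitz map $\pi:\mathbb R^M\to\mathbb R^k$ with $\|\pi\|\le1$, such that*

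1. *$\|(Wt)_I\|\ge c_0\|t\|$ whenever $|I|\ge\theta M/5$;*
2. *if $\operatorname{dist}(b,Z_{1-\theta})\le\sqrt\theta$ and $\|t\|\le\varrho$, then*
$$\|\pi(b)\|\le\varrho/100,\qquad \pi(b+Wt)=\pi(b)+t.\tag{2.1}$$

**Proof.** Obtain $W$ by orthonormalizing $[\mathbf 1,B]$, where $B$ is a standard Gaussian matrix. The usual singular value bounds [1] and a union bound over $I$ give a constant $\epsilon\in(0,1)$ such that, for $k/M$ small, the following hold with probability close to one. The matrix $[\mathbf 1,B]$ distorts norms by a factor at most two, and
$$\|(Wt)_I\|\le\|t\|/2\qquad\text{whenever }|I|\le\epsilon M.$$
Define $\varrho$ by $65(40\varrho)^2=\epsilon$, and choose $J$ so that $\sqrt\theta\le\varrho/400$.

For (1), consider a unit vector $(t_1,t')$. If $\|t'\|\le\sqrt\theta/20$, the term $t_1\mathbf 1$ dominates on $I$. Otherwise the Gaussian density bound gives
$$\Pr\{\|(t_1\mathbf 1+Bt')_I\|\le4\eta\}\le (O(\eta))^{\theta M/5}.$$
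A union bound over $2^M$ sets and an $\eta$-net of size $(3/\eta)^k$ proves (1), for small fixed $\eta$ and $k\le\theta M/10$.

Let $\psi$ be smooth and 1-periodic, with $\psi(t)=t$ for $|t|\le1/8$ and $|\psi|,|\psi'|\le1$. Apply it coordinatewise and put $F(b)=W^*\psi(b)$. Write $d(b)=\operatorname{dist}(b,Z_{1-\theta})$, so that $\|F(b)\|\le\sqrt\theta+d(b)$. If $d(b)\le40\varrho$, at most $\epsilon M$ coordinates are farther than $1/8$ from the integers. Hence $\|DF(b)W-I\|\le1/2$.

For $d(b)\le4\varrho$, the map $t\mapsto t+F(b-Wt)$ is therefore a contraction of the ball of radius $20\varrho$. Its fixed point is smooth in $b$, has derivative of norm at most two, and has norm at most $2\|F(b)\|$. Define $\pi$ by multiplying it by a smooth periodic cutoff that equals one for $d\le2\varrho$ and zero for $d\ge3\varrho$. Uniqueness of the fixed point gives (2.1). □

We call $\pi(b)$ the *register* of $b$. Let $X_\tau$ be a smooth vector field on $\mathbb R^k$, possibly depending on parameters, that is bounded and Lipschitz on the unit ball. The time-one map of
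$$db/d\tau=WX_\tau(\pi(b))\tag{2.2}$$
is a diffeomorphism of the whole space. It and its inverse are Lipschitz, jointly with the parameters. Within the range of (2.1), it changes the register by the flow of $X_\tau$ and preserves $b-W\pi(b)$.

An instruction to change a register always means such a map. To add a quantity independent of the entries being changed, we use that quantity as the field. To multiply an entry $z$ by $\lambda>0$, we use the field $z\log\lambda$.

### 2.2. Avoiding the target set

**Lemma 2.2.** *There are constants $\varepsilon,c_1>0$ such that, for all large $m$ divisible by 31, there are random smooth maps $g:\mathbb R^m\to\mathbb R^m$ and $A_0:\mathbb R^m\to\mathbb R^{m\times31}$ with these properties.*

1. *They are $O(1)$-Lipschitz, $\|g\|,\|A_0\|\le1$, and $A_0A_0^{\rm T}Dg=Dg$.*
2. *Suppose a query at $\xi$ reveals both maps on $B(\xi,\varepsilon)$. The probability that any of $e^{c_1m}$ adaptive queries satisfies $\|g(\xi)-\xi\|\le\varepsilon$ is at most $e^{-c_1m}$.*

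**Proof.** Split $\mathbb R^m$ into 31 orthogonal subspaces of equal dimension. In each, fix a code of $e^{c'm}$ unit vectors whose mutual inner products are at most $10^{-4}$ in absolute value. Fix $w_0$ in the first code. Draw $w_1,\dots,w_\ell$ without replacement, using the other 30 codes cyclically.

Let $P$ be the polygonal path with $P(i)=w_i$, extended constantly outside $[0,\ell]$. Let $d(\xi)$ be the distance to this path, and put $\eta=1/100$.

If $\xi$ is within $5\eta$ of $[w_i,w_{i+1}]$, its inner product with one endpoint is at least $0.45$. Its inner product with every other vertex is less than $0.1$. Consequently
$$\vartheta(\xi)=\frac{\sum_l l(\langle\xi,w_l\rangle-0.1)_+}{\sum_l(\langle\xi,w_l\rangle-0.1)_+}$$
belongs to $[i,i+1]$ and is locally $O(1)$-Lipschitz there.

Let $a(d)$ decrease linearly from $4$ to $-4$ on $[\eta,2\eta]$. Let $\chi(d)$ decrease linearly from $1$ to $0$ on $[2\eta,3\eta]$. Extend both constantly, and set
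$$g_0=\chi(d)P(\vartheta+a(d))+(1-\chi(d))w_0.$$

We claim that $\|g_0(\xi)-\xi\|\ge\eta$ unless $\xi$ is within $\eta$ of the last edge.

- For $d\le\eta$, the point $g_0$ is a convex combination of vertices after $w_{i+1}$.
- For $\eta\le d\le2\eta$ or $d\ge3\eta$, it lies on the path.
- For $2\eta\le d\le3\eta$, it equals $w_0$ or is a convex combination of vertices before $w_i$.

Each case gives the claim.

For $1\le l\le\ell$, let $\chi_l$ be a Lipschitz cutoff equal to one within $3.5\eta$ of $P([l-8,l+8])$ and zero beyond $4\eta$. Mollify $g_0$ and the $\chi_l$ at a small constant radius $\varepsilon$, and call the first result $g$. The columns of $A_0$ are $w_0$ and the 30 sums $\sum_{l\equiv j\ (30)}\chi_lw_l$. These columns are orthogonal, and each sum has at most one nonzero term at any point. Every $w_l$ with $l\ge1$ that contributes to $g$ near a point has $\chi_l=1$ there. This proves (1).

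For (2), queries with $\|\xi\|>2$ reveal nothing. Any other query has inner product at least $0.4$ with at most 26 codewords. Its answer is determined by testing which of these lie on the path and revealing $w_0,\dots,w_{l+10}$ whenever $w_l$ is hit.

For $Q$ queries take $\ell=10Q+2$. A query near the last edge requires that some unrevealed vertex be hit. Until that happens, the unrevealed vertices are uniformly distributed among the unused codewords of their codes. The probability of such a hit is at most
$$26Q\ell/(e^{c'm}-\ell-26Q).$$
Take $c_1=c'/4$. □

From now on put
$$Z=Z_\theta,\qquad q=31J,\qquad k=1+q+Jm,\qquad M=C_0k.$$
Let $W_0$ consist of $m$ columns of $W$, and put $L(w_1,\dots,w_J)=-W_0\sum_iw_i$.

**Lemma 2.3.** *For each fixed $r\in(0,1/100)$ there are a constant $\rho'\in(0,r]$ and smooth $O(1)$-Lipschitz maps $G:\mathbb R^M\to\mathbb R^{Jm}$ and $A:\mathbb R^M\to\mathbb R^{Jm\times q}$ such that*
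$$\|G\|,\|LG\|\le r,\qquad \|A\|\le1,\qquad AA^{\rm T}DG=DG.\tag{2.3}$$
*Their restrictions to a ball of constant radius about $x$ are determined by $J$ queries of Lemma 2.2. Call $x$ exceptional if one of these queries satisfies $\|g(\xi)-\xi\|\le\varepsilon$. Every other $x$ satisfies*
$$\operatorname{dist}(x+LG(x),Z)\ge\rho'.\tag{2.4}$$

**Proof.** Put $\theta_i=0.6^i$ and $x_0=x$. We construct $x_i$ at distance greater than a constant $d_i>0$ from $Z_{\theta_i}$. Define
$$\mathcal A_i=\{z\in Z_{\theta_i}:\operatorname{dist}(z,Z_{\theta_{i-1}})\ge d_{i-1}/2\},\qquad r_i=\min\{d_{i-1}/8,\ r/J,\ \sqrt\theta/10\},$$
omitting the conditions involving $d_0$ when $i=1$.

Suppose $z,z'\in\mathcal A_i$ and $\|z-z'\|\le3r_i$. Their sets $I,I'$ of integer coordinates satisfy $|I\cup I'|\le\theta_{i-1}M$. Otherwise, replacing the coordinates of $z$ in $I'\setminus I$ by those of $z'$ would contradict $z\in\mathcal A_i$. Thus $|I\cap I'|\ge\theta M/3$. The points differ in at most $9r_i^2M$ of these coordinates, so they agree in at least $\theta M/5$.

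It follows that
$$z+W_0t\longmapsto t\qquad(z\in\mathcal A_i,\ \|t\|\le r_i)$$
is well defined and $\max\{2,1/c_0\}$-Lipschitz. Indeed, for two arguments at distance at most $r_i$, apply Lemma 2.1(1) to the agreeing coordinates. For larger distances use $\|t-t'\|\le2r_i$.

By Kirszbraun's theorem [4], this map extends to $\mathbb R^M$ with the same Lipschitz constant. Mollify the extension, with error at most $\varepsilon r_i/2$, to obtain $D_i$. Set
$$\xi_i=D_i(x_{i-1})/r_i,\qquad x_i=x_{i-1}-r_iW_0g(\xi_i).$$
For a sufficiently small constant $d_i\le r_i$, the inequality $\operatorname{dist}(x_i,\mathcal A_i)\le d_i$ implies $\|g(\xi_i)-\xi_i\|\le\varepsilon$. By the induction hypothesis, every point of $Z_{\theta_i}$ within $d_i$ of $x_i$ belongs to $\mathcal A_i$. This completes the induction for nonexceptional $x$.

Take $G=(r_ig(\xi_i))_i$, $A=\operatorname{diag}(A_0(\xi_i))$ and $\rho'=d_J$. □

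**Lemma 2.4.** *Given $r,\rho'$ as above, there is a constant $\rho\in(0,\rho'/20]$ with the following property. Let $u:[0,1]\to\mathbb R^M$ be 1-Lipschitz with $\operatorname{dist}(u_1,Z)\ge\rho'$, and let $p$ be uniform in $[-r,r]^M$. With probability $1-O(e^{-M})$,*
$$\operatorname{dist}(u_\tau-(1-\tau)p,Z)>3\rho\qquad(0\le\tau\le1).\tag{2.5}$$

**Proof.** The inequality is automatic for $1-\tau\le\rho'/4$. Fix another $\tau$. Distance at most $4\rho$ requires at least $\theta M/2$ coordinates within $4\rho\sqrt{2/\theta}$ of integers. By independence, this has probability at most
$$2^M\left(\frac{50\rho}{r\rho'\sqrt\theta}\right)^{\theta M/2}\le e^{-M}$$
for small $\rho$. Apply this on a grid of times with spacing $\rho/2$. □

We use two triples $(r_\iota,\rho'_\iota,\rho_\iota)$, with $r_0=\varrho/20$ and $r_1=\rho_0/32$. Let $\phi$ be a mollification of $\operatorname{dist}(\cdot,Z)$ with error at most $\rho_1/100$.

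Choose a smooth function $\omega$ with $\omega'>0$ and $\omega(t+1)=\omega(t)+1$ that maps $[\rho_1/8,1-\rho_1/8]$ into $[-\sqrt\theta,\sqrt\theta]$. Let $U$ apply $\omega$ to every coordinate. We call $v$ *clean* if
$$\phi(U^{-1}v)>\rho_1/4.$$
In that case fewer than $\theta M$ coordinates of $U^{-1}v$ are within $\rho_1/8$ of integers, so (2.1) applies to $v$.

Let $\pi^\circ$ be a smooth truncation of $\pi_1\circ U$, unchanged where $|\pi_1\circ U|\le\varrho/50$ and bounded by $\varrho/20$.

Three further constants will be chosen in this order: a small $\gamma$, a much smaller $\delta$, and a large $K$. The order matters, and we use the following convention through Section 3.

- Constants in $O(\cdot)$ are independent of $\gamma,\delta,K$.
- Constants $c,C$ may depend on $\gamma,\delta$, but not on $K$.
- Constants $C_K$ may depend on all three.

### 2.3. Preparing a register

Write $\zeta=\pi_1(v)$ and $\pi(b)=(z,\nu,t)\in\mathbb R\times\mathbb R^q\times\mathbb R^{Jm}$. For tangent vectors put
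$$\dot v^\perp=\dot v-\dot\zeta\mathbf 1,\qquad \dot b^\perp=\dot b-W(\dot z,\dot\nu,0),\qquad \mathcal E=\delta^2\dot z^2+\|\dot\nu\|^2.$$
The next lemma turns the single entry $\zeta$ into $q+1$ entries, with exact control of its contribution to $\mathcal E$.

**Lemma 2.5.** *For large $K$ there is a smooth $C_K$-bi-Lipschitz diffeomorphism $S:(v,a)\mapsto(b,a')$ of $\mathbb R^M\times\mathbb R^q$, with displacement at most $C_K$, such that for clean $v$,*
$$b=v+W(\pi(b)-\pi(v)),\qquad |z|\le\varrho/10,\qquad \|\nu\|,\|t\|\le\delta,$$
$$c\|\dot a\|^2\le\mathcal E-K^{-2}\dot\zeta^2\le C\|\dot a\|^2,\tag{2.6}$$
$$\|\dot b^\perp\|+\|\dot a'\|\le C(\|\dot v^\perp\|+\|\dot a\|),\qquad \|\dot v^\perp\|\le C(\|\dot b^\perp\|+\|\dot a\|+\|\dot a'\|).\tag{2.7}$$

**Proof.** Let $\vartheta(a)=j_0\sin a$, where $j_0<3$ is the first positive zero of the Bessel function of order zero. Then $e^{i\vartheta}$ has mean zero, so there is a periodic complex function $\psi$ with $\psi'=ie^{i\vartheta}$.

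Choose constants $\epsilon_0\ll\epsilon_1\ll\dots\ll\epsilon_q\ll\delta\varrho$, and assume $K\ge1/\epsilon_0$. Multiply the three parts of the register by $1/K$, $\epsilon_0$ and $\delta$, respectively.

For $l=1,\dots,q$, let $\xi$ be the current first entry and $\eta$ the $l$th entry of the second part. Set $a'_l=a_l-\eta/\epsilon_l$, and then replace $\xi+i\eta$ by
$$F(\xi+i\eta)=\epsilon_l\psi(a'_l+\eta/\epsilon_l)+\xi e^{i\vartheta(a'_l+\eta/\epsilon_l)}.$$

This replacement can be realized by (2.2). Indeed, $DF(0)$ is the rotation through $\vartheta(a'_l)$. On a disc whose radius is a small multiple of $\epsilon_l$, the maps
$$F_\tau(w)=\tau F(0)+e^{i(\tau-1)\vartheta(a'_l)}\frac{F(\tau w)-F(0)}{\tau}$$
form a smooth family of embeddings from the identity to $F$, with values of size $O(\epsilon_l)$. Their velocity extends by a cutoff to a compactly supported field, periodic in $a'_l$.

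In terms of the original $a_l$, the new pair is $\epsilon_l\psi(a_l)+\xi e^{i\vartheta(a_l)}$. Its derivative has squared norm
$$\dot\xi^2+(\epsilon_l+\xi\vartheta'(a_l))^2\dot a_l^2,$$
and $|\xi|\le\epsilon_l/10$. Finally, multiply the first entry by $1/\delta$. Summing these identities gives (2.6).

For (2.7), observe that $v-W\pi(v)$ is preserved and the third part of the register is only rescaled. Also, $a-a'$ is a fixed invertible diagonal matrix times the original second part. □

We call $b$ *prepared* if it is produced by $S$ from a clean $v$.

### 2.4. One lock

Fix one triple $(r,\rho',\rho)$, its maps $G,A$, and a vector $p\in[-r,r]^M$. The lock depends on a switch $s\in[0,1]$.

Let $\alpha_i$, $1\le i\le4$, increase smoothly from zero to one within the middle third of $[(i-1)/4,i/4]$. Define $\beta_i$, $1\le i\le6$, in the same way on $[(i-1)/7,i/7]$. Let $\chi_{a,b}$ be a smooth cutoff of $\phi$, equal to one for $\phi\le a$ and zero for $\phi\ge b$.

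For $w\in\mathbb R^{Jm}$, let $\Phi_{s,w}$ be the time-one map of
$$\frac{dX}{d\tau}=(1-\eta)\alpha_2(s)\chi_{5r,6r}(X)Lw-\eta p,\qquad \eta=\alpha_3(s)\chi_{\rho,2\rho}(X-(1-\tau)p).\tag{2.8}$$
For bounded $w$, this map and its inverse are $O(1)$-Lipschitz in all arguments. It fixes $\{\phi\ge6r\}$ pointwise. If $\alpha_3(s)=1$ and $\phi(x-p)\le\rho$, the trajectory is $x-\tau p$, so $\Phi_{s,w}(x)=x-p$ for every $w$.

Define
$$\begin{aligned}\sigma^-(s,x)&=\alpha_1(s)\chi_{7r,8r}(x)\bigl(1-\alpha_4(s)\chi_{\rho/2,3\rho/4}(x-p)\bigr),\\ \sigma^+(s,x)&=\alpha_1(s)\chi_{7r,8r}(x)\bigl(1-\alpha_4(s)\chi_{\rho/2,3\rho/4}(x)\bigr).\end{aligned}$$
The preceding facts and bijectivity give
$$\sigma^+(s,\Phi_{s,w}(x))=\sigma^-(s,x).\tag{2.9}$$
They also give the following property.

**(T)** If $\sigma^-(s,x)<1$, then near $(s,x)$ the map $\Phi_{s,w}$ is the identity or the translation by $-p$, independently of $w$. For $s=1$ this holds on $B(x,\rho/4)$.

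Put $f_0(x)=\pi^\circ(\Phi_{1,G(x)}(x))$. Take its inf-convolution with $\|\cdot\|^2/(4\delta)$, then the sup-convolution with $\|\cdot\|^2/(2\delta)$, and mollify at radius $\delta$. By [6], the resulting smooth function $f$ satisfies
$$|f|\le\varrho/20,\quad |f-f_0|=O(\delta),\quad \|\nabla f\|=O(1),\quad \|D^2f\|\le1/\delta.\tag{2.10}$$
These operations use $f_0$ only within distance $O(\delta)$. They are monotone and commute with translations and addition of constants. Hence upper and lower bounds for the derivative of $f_0$ along a fixed vector, valid on such a ball, pass to $f$ at its centre.

Let $[\,\cdot\,]$ be a smooth 1-Lipschitz truncation that is the identity on $[-C_1\delta,C_1\delta]$ and is bounded by $2C_1\delta$. The sufficiently large constant $C_1$ is fixed before $\gamma$. For small $\delta$, there is also a smooth cutoff $\chi$ with
$$\chi=1\text{ on }[0,4\delta],\qquad \chi=0\text{ on }[\gamma,\infty),\qquad R|\chi'(R)|\le\gamma.$$

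**The lock $\Xi_s:(x,b)\mapsto(x^+,b')$.** Perform the following steps. The symbols $x$ and $(z,\nu,t)=\pi(b)$ always denote current values. Evaluate the $\beta_i$ at $\sigma^-(s,x)$ before Step 6 and at $\sigma^+(s,x)$ after it. Put $\Gamma=\gamma\beta_4$.

1. Multiply $z$ by $\lambda=(2\delta)^{\beta_3}(1-\beta_5/2)$.
2. Replace $x$ by the solution $\bar x$ of $\bar x-\Gamma(\bar x)[z]\nabla f(\bar x)=x$.
3. Subtract $\beta_2f(x)$ from $z$.
4. Replace $x$ by $x+\Gamma(x)[z+f(x)]\nabla f(x)$.
5. Subtract $\beta_6A(x)^{\rm T}t$ from $\nu$, and then add $\beta_6G(x)$ to $t$.
6. Replace $x$ by $\Phi_{s,w}(x)$, where, with $\tilde t=t-G(x)$,
$$w=t+\chi(\|(\tilde t,\nu)\|)\bigl(A(x)\nu-(I-A(x)A(x)^{\rm T})\tilde t\bigr).$$
7. Add $\beta_2\pi^\circ(x)$ to $z$.
8. Replace $x$ by $U^{-1}(U(x)-\beta_5[z]\mathbf 1)$.
9. Add $\beta_2\pi^\circ(x)$ to $z$.

Steps 5 and 6 keep the output away from $Z$. The other steps serve only to control derivatives.

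**Lemma 2.6.** *The lock is a smooth diffeomorphism. It and its inverse are smooth and $C$-Lipschitz jointly with $s$. Steps 2, 4 and 8 move $x$ by $O(\delta)$. Moreover:*

1. *If $\sigma^-(s,x)\le1/7$, the lock locally preserves $b$ and translates $x$ by $0$ or $-p$.*
2. *If $s=1$, then $\phi(x^+)\le\rho/2$ if and only if $\phi(x-p)\le\rho/2$. In this case $x^+=x-p$.*
3. *Suppose the input $b$ is prepared, with register $(z,\nu,t)$. If $x'$ and $y$ denote the points before and after Step 6, then*
$$y=\Phi_{s,\,G(x')+A(x')\nu}(x').\tag{2.11}$$

**Proof.** Each step changes only one of $x,b$. The changes of $b$ are flows (2.2). For fixed $b$, Steps 2, 4 and 8 are obtained from maps whose derivatives differ from the identity by $O(\gamma+\delta)$, using inversion in Step 2 and conjugation in Step 8.

In Step 6, the identity $(I-AA^{\rm T})DG=0$ and the choice of $\chi$ give $\|D_xw\|=O(\gamma)$. Thus $x=\Phi_{s,w(x)}^{-1}(y)$ is uniquely solvable by contraction, with bounded derivatives. This proves the opening assertions.

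Statement (1) follows from (T). For (2), the steps before Step 6 fix $\{\phi(x-p)\le\rho/2\}$ pointwise, and the later steps fix $\{\phi\le\rho/2\}$. Step 6 translates the first set onto the second. Every step is bijective in $x$ for fixed $b$.

For (3), the register remains within the range of (2.1). If $\beta_6=1$, Step 5 produces $(\nu-A^{\rm T}t,t+G)$. Then $\chi=1$, and substitution gives $w=G+A\nu$. If $\beta_6<1$, use (T). □

### 2.5. The hard map

Take a binary tree with levels $1,\dots,N$. Give each node two independent vectors $p_\iota$, uniform in $[-r_\iota,r_\iota]^M$. All nodes share the maps of Lemma 2.2, which are independent of these vectors.

A node with switch $s$ first applies its lock 0 with switch $\alpha_1(s)$, and then its lock 1 with switch $\alpha_2(s)$. For an input $x$, put
$$s'_0=\beta_1\bigl(\sigma_0^-(\alpha_1(s),x)\bigr),\qquad s'_1=\beta_1\bigl(\sigma_1^-(\alpha_2(s),x-p_0)\bigr).\tag{2.12}$$
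Since $8r_1=\rho_0/4$, Lemma 2.6(2) shows that $\sigma_1^-$ has the same value at $x-p_0$ as at the actual input of lock 1. It also shows that at most one of the two values of $\sigma^-$ in (2.12) is positive.

The node passes the switch $s'_0+s'_1$ to its child $\iota$ for which $s'_\iota>0$. If both numbers vanish, it uses child 0.

The variables of our map are $x_1,\dots,x_{N+1}\in\mathbb R^M$ and $a_1,\dots,a_N\in\mathbb R^q$. Start at the root with $s_1=1$. Applying (2.12) with input $x_j$ at level $j$ determines one path through the tree and switches $s_2,\dots,s_{N+1}$.

Let $\Xi^{(j)}$ be the map of the visited node at level $j$. Set $v_{N+1}=x_{N+1}$, and for $j=N,\dots,1$ compute
$$(b_j,a'_j)=S(v_{j+1},a_j),\qquad (x_j^+,b'_j)=\Xi^{(j)}_{s_j}(x_j,b_j),\qquad v_j=U(x_j^+).$$
Define
$$H_0(x,a)=\bigl(v_1-U(0),\ (b'_j,a'_j)_{j=1}^N\bigr).\tag{2.13}$$
On the domain and range, multiply the norm of every component with index $j$ by $K^{-j}$ and take the Euclidean sum. Both spaces are then isometric to Euclidean space of dimension $(N+1)M+Nq$.

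The map $H_0$ is smooth. Indeed, the choice of child is locally constant where its switch is positive. Where that switch is near zero, all locks below are the identity, so the choice has no effect.

It also has a smooth inverse. From $s_j,v_j,b'_j,a'_j$ and the current node, one recovers $x_j,b_j$, then $v_{j+1},a_j$, and then the next switch and node.

## 3. Analysis of the condition number

We first estimate one lock. It is essential that $\mathcal E$ and $\dot\zeta^2$ have coefficient exactly one in both inequalities below.

**Lemma 3.1.** *Fix $s=1$. Suppose that $\sigma^-(1,x)>1/7$ and that $b$ is prepared. Then $v=U(x^+)$ is clean. With $\zeta=\pi_1(v)$, every tangent vector $(\dot x,\dot b)$ admits a number $D\ge0$ such that*
$$\dot\zeta^2+cD^2\le\mathcal E+C\|\dot x\|^2,\qquad \|\dot v^\perp\|\le D,\qquad \|\dot b'\|\le D+C\|\dot b^\perp\|.\tag{3.1}$$
*Furthermore,*
$$\mathcal E+c(\|\dot x\|^2+\|\dot b^\perp\|^2)\le\dot\zeta^2+C(\|\dot v^\perp\|^2+\|\dot b'\|^2).\tag{3.2}$$

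**Proof.** Let $\bar x,x',y$ be the points after Steps 2, 4 and 6. Let $(z,\nu,t)$ be the input register, and put $e=\lambda z$, $d=\pi_1(b')$ and $\sigma=\sigma^-(1,x)$.

By (2.9), every argument of a $\beta_i$ equals $\sigma+O(\delta)$. In particular, $U(y)$ and $v$ are clean.

If $\sigma\ge3/7$, then $|e|\le\delta$. By (2.10) and (2.11),
$$\Delta:=e-f(\bar x)+\pi^\circ(y)=O(\delta),$$
with a constant independent of $C_1$. Our choice of $C_1$ therefore makes every truncation inactive in this range. The steps give
$$x=\bar x-\Gamma e\nabla f,\qquad x'=\bar x+\Gamma e\nabla f,\qquad \zeta=\pi^\circ(y)-\beta_5\Delta,\qquad d=\Delta+\zeta.\tag{3.3}$$
Here $\Gamma$ and $\nabla f$ are evaluated at $\bar x$. Differentiation yields
$$\dot x=(I-R)\dot{\bar x}-\Gamma\dot e\nabla f,\qquad \dot x'=(I+R)\dot{\bar x}+\Gamma\dot e\nabla f,\tag{3.4}$$
where $R=eD(\Gamma\nabla f)$ has norm $O(\gamma)$.

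*Case 1: $\sigma\ge5/7$.* Locally $\lambda=\delta$, $\Gamma=\gamma$ and $\beta_5=1$. Hence
$$\zeta=f(\bar x)-e,\qquad d=\pi^\circ(y).$$
By (3.4), $2\dot{\bar x}=\dot x+\dot x'$ and
$$\|\dot x'\|^2-\|\dot x\|^2=4\gamma\dot e\langle\nabla f,\dot{\bar x}\rangle+O(\gamma)\|\dot{\bar x}\|^2.$$
Consequently,
$$\dot\zeta^2-\dot e^2=\frac{\|\dot x\|^2-\|\dot x'\|^2}{2\gamma}+O(\|\dot x\|^2+\|\dot x'\|^2).$$
For small $\gamma$ this gives both
$$\dot\zeta^2+\|\dot x'\|^2\le\dot e^2+C\|\dot x\|^2,\qquad \dot e^2+\|\dot x\|^2\le\dot\zeta^2+C\|\dot x'\|^2.\tag{3.5}$$

We have $\mathcal E=\dot e^2+\|\dot\nu\|^2$ and $v-\zeta\mathbf 1=U(y)-d\mathbf 1$. By (2.11), $y$ depends only on $x',\nu$. Thus (3.1) follows from (3.5) with $D=C(\|\dot x'\|+\|\dot\nu\|)$.

Conversely, $\|\dot y\|\le C(\|\dot v^\perp\|+\|\dot b'\|)$. Steps 5 and 6 do not use the first register entry, and later steps do not change the other entries. Inverting Steps 6 and 5 therefore gives
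$$\|\dot x'\|+\|\dot\nu\|+\|\dot b^\perp\|\le C(\|\dot v^\perp\|+\|\dot b'\|).$$
The second inequality of (3.5) now proves (3.2).

*Case 2: $1/7<\sigma<5/7$.* Only the first register entry changes. By (T), the lock reduces to a locally $C$-bi-Lipschitz map $(x,z)\mapsto(v,d)$. It suffices to prove
$$|\dot\zeta|\le(1-c)\delta|\dot z|\quad\text{if }\dot x=0,\tag{3.6}$$
$$\delta|\dot z|\le(1-c)|\dot\zeta|\quad\text{if }\dot v^\perp=0,\ \dot d=0.\tag{3.7}$$
Indeed, linearity and Young's inequality then give (3.1) and (3.2), with $D=C(\|\dot x\|+|\dot z|+\|\dot\nu\|)$.

In this case Step 6 is a translation on a ball of constant radius. The field $Y=DU(y)^{-1}\mathbf 1$ has coordinates $1/\omega'(y_i)$, so its norm and Lipschitz constant are $O(1)$. By (2.1), $\langle\nabla f_0,Y\rangle=1$ nearby. The observation after (2.10) implies
$$\langle\nabla f,Y\rangle=1+O(\delta),\qquad \|\nabla f\|^2\ge2\mu,\tag{3.8}$$
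where $\mu>0$ is independent of $\gamma,\delta$.

Suppose first that $\sigma\le3/7$. Then $v$ is independent of $z$, which proves (3.6), and
$$d=\lambda z+\beta_2(2\zeta-f(x)).$$
Under the conditions of (3.7), $\dot x=\dot\zeta Y$. For $\sigma\le2/7$ we have $\lambda=1$, so $|\dot z|=O(|\dot\zeta|)$. Otherwise $\beta_2=1$ and $\lambda\ge2\delta$, and (3.8) gives
$$\delta|\dot z|\le\bigl(\tfrac12+O(\delta\log(1/\delta))\bigr)|\dot\zeta|.$$

It remains to treat $3/7<\sigma<5/7$. Put $u=1-\beta_5$, evaluated at $y$. Then $\lambda/\delta=1+u+O(\delta)$, and either $u=1$ or $\Gamma=\gamma$.

If $\dot x=0$, then $\dot e=\lambda\dot z$ and $\dot{\bar x}=(I-R)^{-1}\Gamma\dot e\nabla f$. Differentiating $\zeta=(1-u)(f(\bar x)-e)+u\pi^\circ(y)$ gives
$$|\dot\zeta|\le\bigl((1-u^2)(1-\mu\Gamma)+O(\gamma)u+O(\delta)\bigr)\delta|\dot z|.$$
The factor is $O(\gamma)$ when $u=1$. When $\Gamma=\gamma$, it is at most $1-\mu\gamma+O(\gamma^2+\delta)$. This proves (3.6).

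Under the conditions of (3.7), equations (3.3) give
$$\dot\Delta=-\dot\zeta,\qquad \dot x'=\alpha Y,\qquad \alpha=(1+O(\delta))u\dot\zeta.$$
By (3.4) and (3.8),
$$\dot\Delta=\dot e+\alpha-\langle\nabla f,\dot{\bar x}\rangle=\bigl(1+\Gamma\|\nabla f\|^2(1+O(\gamma))\bigr)\dot e+O(\gamma)\alpha.$$
In particular $\|\dot x\|=O(|\dot\zeta|)$, so $\dot\lambda z=O(\delta)\dot\zeta$. Therefore
$$\delta|\dot z|\le\left(\frac{1+u/2}{(1+u)(1+\mu\Gamma)}+O(\delta)\right)|\dot\zeta|.$$
For small $\delta$, this factor is bounded away from one both when $u=1$ and when $\Gamma=\gamma$. This proves (3.7). □

**Theorem 3.2.** *For a sufficiently large absolute constant $K$, the derivatives of $H_0$ and $H_0^{-1}$ are bounded by an absolute constant, for all $N,m$ and all random choices.*

**Proof.** Fix an input point. Call level $j$ *idle* if both its locks have $\sigma^-\le1/7$. Its node then locally translates $x_j$ and preserves $b_j$. Regard level $N+1$ as idle too.

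At any other level, $s_{j+1}=1$ locally. Call such a level *regular* if $v_{j+1}$ is clean, and *terminal* otherwise. By Lemma 2.6(2), a node following a terminal level is idle and passes on a switch that is locally zero. Hence every level after a terminal level is idle.

Suppose that levels $j-1$ and $j$ are both regular. Then $s_j=1$ locally, and the node at level $j$ consists locally of one lock, possibly preceded by a translation. Thus Lemma 3.1 applies to that level.

Write $\zeta_j=\pi_1(v_j)$, and put
$$X_j=\|\dot x_j\|+\|\dot a_j\|+|\dot s_j|,\qquad O_j=\|\dot b'_j\|+\|\dot a'_j\|,$$
with missing terms equal to zero.

*The forward bound.* Since $\dot s_1=0$ and $|\dot s_{j+1}|\le C(|\dot s_j|+\|\dot x_j\|)$, for $K\ge2C$ the sum $\sum K^{-2j}X_j^2$ is at most a constant times the squared norm of the input tangent vector. Every level satisfies
$$\|\dot v_j\|+O_j\le C_K(X_j+\|\dot v_{j+1}\|).\tag{3.9}$$
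At an idle level $\|\dot v_j\|\le CX_j$. At a terminal level, therefore, $\|\dot v_j\|\le C_K(X_j+X_{j+1})$.

Consider a maximal run $i,\dots,l$ of regular levels. For $i<j\le l$, (2.6) and (3.1) give
$$\dot\zeta_j^2+cD_j^2\le K^{-2}\dot\zeta_{j+1}^2+CX_j^2.$$
Multiply by $K^{-2j}$ and sum. As level $l+1$ is idle or terminal,
$$K^{-2(i+1)}\dot\zeta_{i+1}^2+\sum_{j=i+1}^lK^{-2j}D_j^2\le C_K\sum_{j=i}^{l+2}K^{-2j}X_j^2.$$
By (3.1) and (2.7), a constant times the same right side bounds $K^{-2(i+1)}\|\dot v_{i+1}\|^2$ and $\sum_{j=i+1}^lK^{-2j}O_j^2$. Inequality (3.9) then bounds $\dot v_i$ and $O_i$.

Finally, if level $j\le N$ is not regular, level $j+1$ is idle, terminal, or the start of a run. So (3.9) bounds $O_j$ as well. Each $X_j$ is used a bounded number of times, and the forward bound follows.

*The inverse bound.* For constants $B_1,B_2\ge1$, define
$$E_j=\begin{cases}\dot\zeta_j^2+B_1\|\dot v_j^\perp\|^2,&\text{if level }j-1\text{ is regular},\\ B_2(\|\dot v_j\|^2+\dot s_j^2),&\text{otherwise}.\end{cases}$$
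In both cases $2E_j\ge\|\dot v_j\|^2+\dot s_j^2$. We claim that every nonterminal level $j\le N$ satisfies
$$K^{-2}E_{j+1}+c(\|\dot x_j\|^2+\|\dot a_j\|^2)\le E_j+C_KO_j^2.\tag{3.10}$$

Take $B_1$ at least as large as the constant in (3.2). At a regular level, (2.6) and (2.7) imply, for large $K$,
$$K^{-2}E_{j+1}+c\|\dot a_j\|^2\le\mathcal E_j+CK^{-2}(\|\dot b_j^\perp\|^2+O_j^2),\tag{3.11}$$
where $\mathcal E_j$ is formed from $\dot b_j$. If the preceding level is regular, (3.2) and (3.11) give (3.10).

Otherwise, Lemma 2.6 gives
$$\|\dot x_j\|+\|\dot b_j\|\le C(\|\dot v_j\|+|\dot s_j|+O_j).$$
Thus (3.10) follows from (3.11) by choosing $B_2$ large, independently of $K$.

At an idle level,
$$\|\dot v_{j+1}\|+\|\dot a_j\|\le C_KO_j,\qquad \|\dot x_j\|^2+\dot s_{j+1}^2\le CE_j.$$
These give (3.10) once $K$ is large relative to $B_2$.

There is at most one terminal level. At that level, Lemmas 2.5 and 2.6 give (3.10) with $C_KE_j$ in place of $E_j$. Multiply by $K^{-2j}$ and sum separately before and after it. Since $E_{N+1}$ controls $\dot x_{N+1}$, we obtain
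$$\sum_jK^{-2j}(\|\dot x_j\|^2+\|\dot a_j\|^2)\le C_K\Bigl(K^{-2}\|\dot v_1\|^2+\sum_jK^{-2j}O_j^2\Bigr).$$
This is the inverse bound. □

## 4. The lower bound

An *evaluation* returns the value and all derivatives of the map at a chosen point. Algorithms may be adaptive and randomized, and other computation is free.

An evaluation of $H_0$ *opens* a node at level $j$ if it visits that node with $s_j=1$ and $v_j$ is not clean. A run is *exceptional* if some visited lock receives an exceptional input in the sense of Lemma 2.3.

**Lemma 4.1.** *Fix an algorithm making $T$ evaluations, a node above level $N$, and $\iota\in\{0,1\}$. The probability that the run is not exceptional, opens the node, and never opens its child $\iota$ is $O(Te^{-M})$.*

**Proof.** Condition on the algorithm's randomness and on all data except the vector $p$ of lock $\iota$ at this node.

Define a comparison map as follows. In this lock, replace $\alpha_3$ and $\alpha_4$ by zero, also in the definitions of $f_0$ and the child's switch. If $\iota=0$, delete lock 1 of the node and its contribution to the switch. The comparison map is independent of $p$.

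Run the algorithm on the comparison map. For each nonexceptional input $x$ of the lock, let
$$du/d\tau=\chi_{5r,6r}(u)LG(x),\qquad u_0=x.$$
If $\phi(x)\le3r$, then $u_1=x+LG(x)$. Otherwise $\phi(u_1)\ge2r$. In both cases $\operatorname{dist}(u_1,Z)\ge\rho'$.

These curves are independent of $p$. By Lemma 2.4, all of them satisfy (2.5), except with probability $O(Te^{-M})$. Assume that they do.

We compare the two maps at a query of this run. Whether the node is visited, its switch, and the input $x$ of our lock are the same for both. For lock 1, the last assertion follows from (2.12): either lock 0 acts by translation, or $s'_1=0$ for both maps.

Suppose $x$ is not exceptional, and let $s$ be the switch of the lock. By (2.5), the functions $f_0$, and hence $f$, agree on the required $O(\delta)$-neighbourhoods of $x$. Taking $\tau=0$ in (2.5) shows that the functions $\sigma^-$ agree there too. If $\iota=0$, it also shows that $s'_1=0$ nearby. Thus the computations below the node and Steps 1–5 agree locally. There are now four cases.

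- If $s\le1/2$, then $\alpha_3=\alpha_4=0$ nearby, and the remaining steps agree.
- If $\phi(x)\ge7r$, both flows fix the relevant points. The remaining steps agree, and $\phi(x^+)>2\rho$.
- If $s>1/2$ and $v_{j+1}$ is clean, then (2.11) puts the comparison trajectory within $O(\delta)$ of $u$. By (2.5), $\eta$ in (2.8) vanishes near it. Again the remaining steps agree, and $\phi(x^+)>2\rho$.
- Otherwise $s>1/2$, $\phi(x)<7r$, and $v_{j+1}$ is not clean. Then $\sigma^-=1$, so the query opens child $\iota$.

In the first three cases the node is not opened, by Lemma 2.6(2), and a deleted lock 1 would act locally as the identity. The two full maps therefore agree near the query.

By induction, the two runs make the same queries up to and including the first that has an exceptional input at this lock or opens child $\iota$. No earlier query opens the node. □

**Theorem 4.2.** *There are absolute constants $\kappa\ge1$ and $c>0$ such that the following holds for all sufficiently large $n$. There is a probability distribution on smooth diffeomorphisms $H$ of $\mathbb R^n$, each satisfying (1.2) and $\|H(0)\|\le3/2$, such that every algorithm making at most $2^{c\sqrt n}$ evaluations has*
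$$\Pr\{\|H(x_{\rm out})\|\le1\}\le2^{-c\sqrt n}.$$
*In particular, for each such algorithm there is a fixed smooth $H$ satisfying (1.2) for which it attains $\|H(x_{\rm out})\|\le\frac12\|H(0)\|$ with probability at most $2^{-c\sqrt n}$.*

**Proof.** Let $m$ be a sufficiently large fixed multiple of $31N$. Consider $T<2^{N-1}$ evaluations of $H_0$, counting the output point as a final evaluation.

Given the vectors $p$, each evaluation can be simulated with $O(N)$ queries of Lemma 2.2. Indeed, a lock uses $G$ and $A$ only within $O(\delta)$ of its input. The run is therefore exceptional with probability at most $e^{-c_1m}$.

Apply Lemma 4.1 to all edges of the tree. Outside an event of probability
$$e^{-c_1m}+O(4^Ne^{-M})\le2^{-N},$$
opening the root implies opening all $2^{N-1}$ nodes at level $N$. This is impossible, because each evaluation visits only one of them.

All operations in (2.13) have bounded displacement, so $\|H_0(0)\|\le C$ for an absolute constant $C>1$. Since $0\in Z$, there is an absolute constant $\epsilon\in(0,1)$ such that $\|H_0(x,a)\|\le\epsilon$ forces $v_1$ to be nonclean. Every such point opens the root.

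Choose a smooth radial diffeomorphism that maps the balls of radii $\epsilon$ and $C$ onto those of radii $1$ and $3/2$, and is linear near zero and infinity. Its bi-Lipschitz constant is independent of the dimension. Compose it with $H_0$ to obtain $H$. Theorem 3.2 gives (1.2).

The dimension is $(N+1)M+Nq=O(N^2)$. For a given $n$, choose the largest admissible $N$ and add identity coordinates. The last assertion follows by averaging over $H$. □

## 5. Applications

The difficulty can be placed arbitrarily close to any interior starting point, where the bounds do not interfere with Newton steps.

**Corollary 5.1.** *Let $n$ be sufficiently large, let $\Omega\subseteq\mathbb R^n$ be a box, and let $x_0\in\operatorname{int}\Omega$. The lower bound for halving the residual in Theorem 4.2 holds from $x_0$ for smooth maps satisfying (1.2) and the following conditions.*

1. *The level set $\{x:\|H(x)\|\le\|H(x_0)\|\}$, which contains the solution, lies in any prescribed ball about $x_0$.*
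2. *At each point $x$ of this set, every step $d$ with $\|H(x)+\nabla H(x)d\|\le\|H(x)\|$ satisfies $x+d\in\operatorname{int}\Omega$.*

*This remains true when infeasible evaluations are allowed.*

**Proof.** Replace $H$ by $\eta H((x-x_0)/\eta)$. Its level set lies within $3\kappa\eta$ of $x_0$, and the indicated steps have length at most $3\kappa\eta$. Choose $\eta$ small. □

These systems satisfy the assumptions of the global convergence theory in [17]. The merit function is smooth, the level set is compact and interior, and every inexact Newton step is feasible. When $x_0$ is the centre of a cube, the scaling matrices can be made to have condition number at most two.

The lower bound also applies to piecewise affine maps, which are strongly semismooth.

**Corollary 5.2.** *With $2\kappa$ in place of $\kappa$ and a smaller $c$, the lower bound for halving the residual holds for piecewise affine homeomorphisms of $\mathbb R^n$ satisfying (1.2), with locally finitely many pieces. Here an evaluation returns the value and one element of the B-subdifferential.*

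**Proof.** Our ingredients are mollified Lipschitz maps, smooth periodic maps and fixed cutoffs. They are combined by compositions, flows and uniformly regular implicit equations. Hence the second derivatives of the maps in Theorem 4.2 have a uniform bound depending only on $n$.

Interpolate $H$ on a sufficiently fine uniform triangulation with zero as a vertex. The interpolant $\widetilde H$ satisfies
$$\|\widetilde H-H\|\le\tfrac14,\qquad \|V-\nabla H(x)\|\le\frac1{2\kappa}\quad(V\in\partial\widetilde H(x)).$$
Thus it is a homeomorphism satisfying (1.2) with constant $2\kappa$. One evaluation of $\widetilde H$ can be simulated by $n+1$ evaluations of $H$. Halving its initial residual gives $\|H(x)\|\le1$, so Theorem 4.2 applies. □

**Concluding remark.** A polynomial evaluation bound for a globalized Newton method needs information beyond (1.2), such as quantitative smoothness or monotonicity. Under (1.2) alone, for every sufficiently large fixed $\kappa$, the cost of halving the residual lies between $2^{c\sqrt n}$ and $(1+4\kappa^2)^n$. We have not closed this gap. Our constant $\kappa$ is large and has not been optimized, and the proof says nothing about condition numbers close to one.

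## References

[1] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001, pp. 317–366.

[2] S.-P. Han, J.-S. Pang, N. Rangaraj, Globally convergent Newton methods for nonsmooth equations, Math. Oper. Res. 17 (1992) 586–607.

[3] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989) 379–416.

[4] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934) 77–108.

[5] V.L. Klee, Some topological properties of convex sets, Trans. Amer. Math. Soc. 78 (1955) 30–45.

[6] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986) 257–266.

[7] P.K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985) 633–639.

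[8] Yu. Nesterov, Modified Gauss–Newton scheme with worst case guarantees for global performance, Optim. Methods Softw. 22 (2007) 469–483.

[9] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Programming 58 (1993) 353–367.

[10] D. Ralph, Global convergence of damped Newton's method for nonsmooth equations via the path search, Math. Oper. Res. 19 (1994) 352–389.

[11] A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, in: Proc. 57th IEEE FOCS, 2016, pp. 258–265.

[12] H. Su, L. Zhang, J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946, 2026.

[13] K. Ueda, N. Yamashita, Global complexity bound analysis of the Levenberg–Marquardt method for nonsmooth equations and its application to the nonlinear complementarity problem, J. Optim. Theory Appl. 152 (2012) 450–467.

[14] M. Ulbrich, Nonmonotone trust-region methods for bound-constrained semismooth equations with applications to nonlinear mixed complementarity problems, SIAM J. Optim. 11 (2001) 889–917.

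[15] J.C. Willems, Dissipative dynamical systems, part I: general theory, Arch. Rational Mech. Anal. 45 (1972) 321–351.

[16] N. Yudin, A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355, 2026.

[17] D. Zhu, Affine scaling inexact generalized Newton algorithm with interior backtracking technique for solving bound-constrained semismooth equations, J. Comput. Appl. Math. 187 (2006) 227–252.
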